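# On Exact Support Recovery for Orthogonal Matching Pursuit up to Sparsity $M^{4/5}$

Claude

*Autonomous unpublished manuscript*

**Abstract**—We bound from below the probability that Orthogonal Matching Pursuit (OMP) finds the support of a $\tau$-sparse signal in exactly $\tau$ iterations. The $M\times N$ dictionary is deterministic, the signs of the coefficients are random, and the noise is white and Gaussian. The bound holds on every sufficiently well-conditioned support and requires no decay of the coefficients. For random supports in incoherent tight frames it admits $\tau$ up to $M^{4/5}$, divided by fixed powers of $\log N$ and of the peak signal-to-noise ratio. The valid published guarantees known to us stop at order $M^{1/2}$ in this setting. An example shows that the bound of Miandji et al. does not hold as stated, and that a lower bound on the noise level is needed.

**Index Terms**—Sparse Recovery, Orthogonal Matching Pursuit (OMP), Mutual Coherence, Average-Case Analysis

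## I. Introduction

Consider a vector $\mathbf s\in\mathbb R^N$ with $\tau$ nonzero entries, observed through
$$\mathbf y=\mathbf A\mathbf s+\mathbf w,\qquad \mathbf w\sim\mathcal N(0,\sigma^2\mathbf I). \tag{1}$$
The *dictionary* $\mathbf A\in\mathbb R^{M\times N}$ is fixed, and its columns $\mathbf A_k$, the *atoms*, have unit norm. The task is to find the *support* $\Lambda$ of $\mathbf s$.

OMP [1] repeatedly selects the atom with the largest absolute correlation with the residual, and then refits $\mathbf y$ by least squares on the selected atoms. We say that it *succeeds* if its first $\tau$ selections are the elements of $\Lambda$.

Worst-case guarantees based on mutual coherence [2] allow only $\tau=O(\sqrt M)$ in redundant dictionaries. For $\ell_1$ minimization, random signs and supports remove this restriction [3]. OMP is harder to analyze, because the order of its selections depends on the signs. The coefficients that remain after some iterations are therefore no longer independent.

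In this paper we control that dependence through all iterations. Section II reviews the bound of Miandji et al. [4] and related work. Section III gives the new guarantee, and Section IV evaluates it on specific dictionaries.

## II. Motivation

Put $\mu_{k,l}=\langle\mathbf A_k,\mathbf A_l\rangle$ for $k\ne l$, and $\mu_{k,k}=0$. The mutual coherence is $\mu=\max|\mu_{k,l}|$. We assume $0<s_{\min}\le|s_l|\le s_{\max}$ on $\Lambda$.

**Theorem 1** (as stated by Miandji et al. [4]). *Let the nonzero entries of $\mathbf s$ be independent and centered. Let $0\le\beta\le s_{\min}/2$, $\gamma=\mu s_{\max}$ and $\lambda=\Pr\{\max_k|\langle\mathbf A_k,\mathbf w\rangle|\le\beta\}$. Then OMP succeeds with probability at least*
$$\lambda\left(1-2N\exp\left(\frac{-N(s_{\min}/2-\beta)^2}{2\tau^2\gamma^2+2N\gamma(s_{\min}/2-\beta)/3}\right)\right). \tag{2}$$

The argument in [4] applies Bernstein's inequality to the correlations $\langle\mathbf A_k,\mathbf y\rangle$. These govern only the first iteration. Section IV gives a dictionary for which (2) tends to one while the success probability tends to zero. The same example contradicts the guarantee of Chi and Calderbank [9, Thm. 1], whose proof applies an estimate for fixed vectors to vectors chosen by the algorithm.

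The other guarantees known to us are as follows. Ben-Haim et al. [5] require $s_{\min}(1-(2\tau-1)\mu)\ge2\beta$. Amiraz et al. [6] lower the noise threshold from $2\sigma\sqrt{2\log N}$ to $\sigma(\sqrt{2\log N}+\sqrt{2\log\tau})$, but keep the factor $1-(2\tau-1)\mu$. Schnass [7] and Ruetz and Schnass [8] reach larger sparsity when the coefficients decay. For bounded $s_{\max}/s_{\min}$ and uniformly random supports in a tight frame with $N\ge2M$, all of these results require $\tau=O(\sqrt M)$.

Our analysis passes this limit by making use of the noise, which makes the order of selection hard to predict.

## III. OMP Convergence Analysis

Let $\bar\Phi$ be the standard Gaussian tail function, and put
$$\delta=\max\{\|\mathbf A_\Lambda^T\mathbf A_\Lambda-\mathbf I\|_2,\ \mu\sqrt\tau\}.$$

**Theorem 2.** *There is an absolute constant $C$ with the following property. Fix $\mathbf A$, $\Lambda$ and the magnitudes $|s_l|$. Let the signs be independent, uniform, and independent of $\mathbf w$. Suppose that $L\ge\max\{10,\log N\}$, that $s_{\max}/L\le\sigma\le s_{\max}$, and that*
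$$\delta+\tau\mu\delta^3\le L^{-C}. \tag{3}$$
*If $\beta_1,\beta_2\ge0$ and $\beta_1+\beta_2\le s_{\min}-2\sigma/L$, then OMP succeeds with probability at least*
$$1-\tau\bar\Phi(\beta_1/\sigma)-2(N-\tau)\bar\Phi(\beta_2/\sigma)-e^{-L}. \tag{4}$$

We first compare this with the earlier results. By conditioning on the magnitudes, it covers independent symmetric coefficients with arbitrary laws on $\pm[s_{\min},s_{\max}]$. Apart from $e^{-L}$ and the margin $2\sigma/L$, (4) is the bound one would write for orthonormal atoms. The use of two thresholds follows [6], but the factor $1-(2\tau-1)\mu$ has disappeared. When $\delta$ is of order $\mu\sqrt\tau$, condition (3) allows $\tau$ of order $\mu^{-8/5}$ up to powers of $L$, in place of $\mu^{-1}$.

As in Tropp and Gilbert [10], we study a run of the algorithm restricted to $\Lambda$. Scale so that $s_{\max}=1$. Write $s_l=\varepsilon_lm_l$ with $m_l=|s_l|$, and define
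$$\nu_k=\langle\mathbf A_k,\mathbf w\rangle,\qquad X_l=m_l+\varepsilon_l\nu_l,\qquad G_{lj}=\varepsilon_l\varepsilon_j\mu_{l,j}\quad(l,j\in\Lambda).$$
Start from $J_0=\emptyset$ and $z(0)=0$, and put $r(u)=m-z(u)$ and $f(u)=Gr(u)$. At iteration $u$, let $j_u$ maximize $X_l+f_l(u-1)$ over $l\in\Lambda\setminus J_{u-1}$, and call the maximum $\theta_u$. Set $J_u=J_{u-1}\cup\{j_u\}$, and let $z(u)$ be the vector supported on $J_u$ with
$$z_l(u)=X_l+f_l(u),\qquad l\in J_u. \tag{5}$$

These are the normal equations for fitting $\mathbf y$ by $\sum_{l\in J_u}z_l\varepsilon_l\mathbf A_l$. For $l\in\Lambda\setminus J_u$, the residual has correlation $X_l+f_l(u)$ with $\varepsilon_l\mathbf A_l$. For $k\notin\Lambda$, it has correlation $\nu_k+I_k(u)$ with $\mathbf A_k$, where
$$I_k(u)=\sum_{l\in\Lambda}\mu_{k,l}\varepsilon_lr_l(u),\qquad 1\le k\le N,$$
is the *interference*. Note that $f_l=\varepsilon_lI_l$ on $\Lambda$. The main tool is the next lemma, proved in the Appendix.

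**Lemma 1.** *Under the hypotheses of Theorem 2, with probability at least $1-e^{-L}$ we have $|I_k(u)|\le\rho:=L^{-2}$ for all $k$ and all $0\le u\le\tau$.*

The proof writes $I_k$ as a smooth odd function of the signs and the noise, plus a term that records the order of selection. Each atom contributes about $\mu\delta^2$ to the second term. We show that these contributions cancel to relative accuracy about $\delta$, which leads to (3).

*Proof of Theorem 2.* With probability at least (4), the conclusion of Lemma 1 holds, $\varepsilon_l\nu_l>-\beta_1$ on $\Lambda$, and $|\nu_k|\le\beta_2$ off $\Lambda$. Since $\rho\le\sigma/L$, for $l\in\Lambda\setminus J_u$ and $k\notin\Lambda$ we then have
$$X_l+f_l(u)>s_{\min}-\beta_1-\rho\ge\beta_2+\rho\ge|\nu_k+I_k(u)|.$$
By induction, OMP coincides with the restricted run, which selects $\Lambda$. ∎

## IV. Results for Specific Dictionaries

The comparisons in this section are analytical. We report no simulations.

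**Corollary 1.** *Let $L$, $\sigma$, $\beta_1$, $\beta_2$ and the signs be as in Theorem 2, without assuming (3). Suppose $\mu\le L/\sqrt M$ and $\|\mathbf A\|_2^2\le LN/M$. Draw $\Lambda$ uniformly, independently of the signs and the noise. If*
$$\tau\le M^{4/5}/L^{2C+10},$$
*then OMP succeeds with probability at least (4) minus $2N^{-2}$.*

*Proof.* We use Tropp's estimate [3] in the form given in [11]. If $\tau\le N/(4\|\mathbf A\|_2^2)$ and $q=2\log N$, then
$$\big(\mathbb E\|\mathbf A_\Lambda^T\mathbf A_\Lambda-\mathbf I\|_2^q\big)^{1/q}\le2^{1/q}\Big(30\mu\log N+13\sqrt{2\tau\|\mathbf A\|_2^2\log N/N}\Big).$$
By Markov's inequality, $\delta\le L^4\sqrt{\tau/M}$ except with probability $2N^{-2}$. Then $\tau\mu\delta^3\le L^{13}\tau^{5/2}M^{-2}$, and (3) follows. ∎

The corollary applies to the identity–Hadamard dictionary used in [4], [5], for which $\mu=M^{-1/2}$ and $\|\mathbf A\|_2^2=2$. When $s_{\max}/\sigma=M^{o(1)}$, it admits sparsity $M^{4/5-o(1)}$.

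We next give the example announced in Section II. Take $M$ unit vectors in $\mathbb R^M$ with pairwise inner products $-g$, where $g=M^{-2}$. Add their normalized sum as atom $N=M+1$, so that $\mu\sim M^{-1/2}$. Let $\tau\sim3\sqrt M$ be odd, and let $\Lambda$ omit the last atom, as a random support does with probability $1-o(1)$. Take any coefficients $\pm1$, and first let $\sigma=0$.

Suppose that $j$ atoms have been selected, all correct, and let $S$ be the sum of the remaining coefficients. Taking Schur complements shows that a remaining atom $l\in\Lambda$ and the last atom have residual correlations
$$(1+g)s_l-gc_jS\quad\text{and}\quad\mu c_jS,\qquad c_j=\frac{1+g}{1+g-gj}\ge1.$$
Initially $S\ne0$. As long as OMP makes no error, it selects coefficients whose sign is opposite to that of $S$, and $|S|$ grows. Once these are exhausted, $|S|>\tau/2$, and for large $M$ the last atom wins.

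Thus OMP fails for every sign pattern. The relevant inequalities are strict, so the failure probability tends to one as $\sigma\to0$. Yet (2), with $\beta=1/4$, then tends to $1-e^{-\Omega(\sqrt M)}$. For even $M$, negating half of the first $M$ atoms makes the example satisfy the hypotheses of [9, Thm. 1] as well. Finally, $\delta+\tau\mu\delta^3=O(M^{-1/4})$ here, so the lower bound on $\sigma$ cannot be dropped from Theorem 2.

## V. Conclusions

With random signs and moderate noise, OMP recovers random supports in incoherent tight frames up to sparsity $M^{4/5-o(1)}$, without coefficient decay or extra iterations. We have not computed the constant $C$, and we do not claim that the exponent $4/5$ is optimal. Our proof does not reach the nearly linear range suggested by (2).

## Appendix: Proof of Lemma 1

We write $a\lesssim b$ or $a=O(b)$ if $|a|\le L^cb$ for an absolute constant $c$ that does not depend on $C$. This absorbs numerical constants and powers of $\log N$ and $1/\sigma$. We take $C$ large and put $\kappa=L^{-C/2}$. Products of vectors are entrywise, and $\|\cdot\|_{L^q}$ denotes a moment norm.

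### A. Two tools

For a finite real sequence $g$, let $V(g)^2$ be the maximum of $\sum_i(g(u_i)-g(u_{i-1}))^2$ over increasing times $u_i$. Then $V(g)$ lies between the oscillation and the total variation of $g$, and
$$V(gg')\le\sup|g|\,V(g')+\sup|g'|\,V(g).$$
On vector sequences, $V$ acts entrywise. Part (a) below is the variational Rademacher–Menshov argument (see [12]), and part (b) is a case of [13].

**Lemma 2.** *(a) Let $g$ be a vector sequence with at most $\tau+1$ terms, such that $\sum_i\|g(u_i)-g(u_{i-1})\|_2^2\le K^2$ for all increasing times. Then $\|V(g)\|_2\lesssim K$. In particular, $\|V(Gg)\|_2\lesssim\delta\|V(g)\|_2$.*

*(b) The difference $d$ of the running minima of two real sequences $g,g'$ satisfies $V(d)\le V(g-g')$.*

*Proof.* (a) Split each time interval into dyadic intervals, at most two of each length. By Cauchy–Schwarz, $V(g_l)^2$ is at most $2(1+\log_2\tau)$ times the sum of the squared increments of $g_l$ over all dyadic intervals. After summing over $l$, each length contributes at most $K^2$.

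(b) If $d$ increases at $u$, the running minimum of $g'$ equals $g'(u)$, so $d(u)\le g(u)-g'(u)$. The reverse inequality holds at a decrease, and equality holds initially. The value $V(d)$ is attained along alternating high and low points. Move each high point back to the latest increase and each low point back to the latest decrease, or to the initial time if there is none. The order is preserved, and the increments of $g-g'$ between the new points dominate the original increments. ∎

**Lemma 3.** *Let $W(0)=0,\dots,W(n)$, with $n\le\tau$, be a martingale whose increments are bounded by $a>0$. Let $[W](u)$ be the sum of its first $u$ squared increments. Let $S(u)\in[0,na^2]$ be deterministic, let $B$ be a Brownian motion, and let $\Psi$ be 2-Lipschitz in the maximum norm. Then*
$$|\mathbb E\Psi(W)-\mathbb E\Psi(B\circ S)|\lesssim an^{1/4}+\big(\mathbb E\max_u|[W](u)-S(u)|\big)^{1/2}.$$

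*Proof.* Assume $n\ge1$. By Skorokhod embedding [14, Thm. A.1], we may take $W(u)=B(T_u)$, where $T_u-[W](u)$ is a martingale whose increments have second moments $O(a^4)$. Hence $\Delta=\max_u|T_u-S(u)|$ satisfies
$$\mathbb E\Delta\lesssim\mathbb E\max|[W]-S|+a^2\sqrt n,\qquad\|\Delta\|_{L^2}\lesssim na^2.$$
Put
$$Z=\max_u\sup_{y\ge0}\frac{|B(y)-B(S(u))|}{a+|y-S(u)|^{1/2}+|y-S(u)|/(an)}.$$
A union bound over $u$ and over dyadic ranges of $|y-S(u)|/a^2$ gives
$$\Pr\{Z>x\}\lesssim(n+1)\sum_{i\ge0}e^{-cx^2\max(1,2^i/n^2)}$$
with an absolute $c>0$. So $\|Z\|_{L^2}\lesssim1$. Now apply Cauchy–Schwarz to $\max|W-B\circ S|\le Z(a+\sqrt\Delta+\Delta/(an))$. ∎

### B. Reduction to one event

Except with probability $e^{-L}$ we have $\|\nu_\Lambda\|_\infty\le L$, and then (5) gives $\|r(u)\|_2\lesssim\sqrt\tau$ and $I_k(u)\lesssim\tau\mu$. This proves Lemma 1 if $\tau\mu\le\kappa$. Otherwise $\tau^{-1/2}\le\delta/(\tau\mu)\le\kappa$. Replacing $\delta$ by $\max(\delta,\tau^{-1/2})$, we may assume
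$$\|G\|_2\le\delta,\quad\mu\sqrt\tau\le\delta,\quad\tau^{-1/2}\le\delta\le\kappa,\quad\tau\mu\delta^3\le\kappa^2. \tag{6}$$

Write $\nu_\Lambda=\sigma_0\zeta+\eta$, where $\sigma_0^2=(1-\delta)\sigma^2$ and $\zeta$ is standard Gaussian. Here $\eta$ is an independent centered Gaussian vector whose covariance has norm at most $2\delta$. The vector $\xi=\varepsilon\zeta$ is standard Gaussian and independent of $(\varepsilon,\eta)$.

Let $\mathcal F_u$ be generated by $\varepsilon,\eta,j_1,\theta_1,\dots,j_u,\theta_u$, and write $\mathbb E_u=\mathbb E[\cdot\mid\mathcal F_u]$. Given $\mathcal F_0$, the variables $X_l=m_l+\sigma_0\xi_l+\varepsilon_l\eta_l$ are independent Gaussians, with densities $p_l$ and distribution functions $P_l$. Put
$$U_l(u)=\min_{1\le i\le u}(\theta_i-f_l(i-1)),\qquad\bar\theta_u=\min_{1\le i\le u}\theta_i.$$
Each iteration reveals only the position and value of a maximum. Induction therefore gives two facts:

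- Given $\mathcal F_u$, the $X_l$ with $l\notin J_u$ are independent, with laws $p_l$ conditioned on $X_l<U_l(u)$.
- The vector $z(u)$ and the $X_l$ with $l\in J_u$ are $\mathcal F_u$-measurable, and $X_l\ge U_l(u)$ for these $l$.

Let $T$ be the first $u$ with $\max_k|I_k(u)|>\rho$. Suppose, for a contradiction, that $\Pr\{T\le\tau\}>e^{-L}$. By Hoeffding's inequality and Gaussian tail bounds, each of the events $T=0$, $\|\eta\|_\infty>\rho$ and $\|\xi\|_\infty>L$ has probability at most $e^{-L}/6$. Outside them, $|\theta_u|\le2+\sigma L$ for $u\le T$.

Let $\theta$ be $\bar\theta_T$ rounded down to a multiple of $\delta^3$. For $x\ge\delta^3$, let $t_x$ be the first $u$ with $\theta_u\le\theta+x$. By pigeonholing, there are $k$, $t\ge1$ and an event $\mathcal E\in\mathcal F_t$ with $\Pr\mathcal E\ge e^{-3L^2}$, on which:

- $T=t$, and $I_k(t)$ has a fixed sign and modulus greater than $\rho$;
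- $\theta$ is constant, and so is $t_x$ for every power of two $x\in[\delta^2,\rho]$;
- $\|\eta\|_\infty\le\rho$, and $|\theta_u|\le2+\sigma L$ for $u\le t$.

From now on $\theta$ denotes this constant. Put $\mathbb E^*=\mathbb E[\cdot\mid\mathcal E]$ and $v_l=\varepsilon_l\mu_{k,l}$, so that $I_k(t)=\langle v,r(t)\rangle$. We shall prove
$$\mathbb E^*\langle v,r(t)\rangle\lesssim\kappa, \tag{7}$$
which is a contradiction for large $C$. Pathwise statements below are made on $\mathcal E$.

We also condition on subevents $\mathcal E'\subset\mathcal E$ in $\mathcal F_t$. For these write $Q=\Pr(\cdot\mid\mathcal E')$ and $h=2+\log(1/\Pr\mathcal E')$. Then, using Hölder's inequality,
$$\mathbb E_Q\mathbb E_tZ=\mathbb E_QZ,\qquad\mathbb E_Q|Z|\le e\|Z\|_{L^h}. \tag{8}$$
For $\mathcal E'=\mathcal E$ we have $h\le q:=4L^2$.

By (5), the increment $z(u)-z(u-1)$ is supported on $J_u$. Its image under $\mathbf I+G$ vanishes on $J_{u-1}$ and equals $\theta_u$ at $j_u$. So the increments are orthogonal for the inner product defined by $\mathbf I+G$, and have norm $O(1)$. Lemma 2(a) gives
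$$\|V(f)\|_2\lesssim\delta\sqrt n\quad\text{over any $n$ consecutive steps up to time $t$.} \tag{9}$$
Also $\|f(0)\|_2\le\delta\sqrt\tau$. From the definition of $T$ and (9) with $n=1$, we have $|f_l(u)|\le2\rho$ and $|U_l(u)-\bar\theta_u|\le\rho$ for $1\le u\le t$.

### C. A smooth representation

Define
$$Y_l=\frac{\mathbb 1\{m_l+\sigma_0\xi_l\le\theta-3\rho\}}{\Pr\{m_l+\sigma_0\xi_l\le\theta-3\rho\}},$$
$$R_l(U,y)=m_l-X_l-y+Y_l\int_{-\infty}^U(x+y)p_l(x)\,dx.$$
If $Y_l\ne0$, then $X_l\le\theta-2\rho<U_l(u)$. Hence $\mathbb E_uY_l=\mathbb 1\{l\notin J_u\}/P_l(U_l(u))$. Together with (5), this gives the exact identity
$$r_l(u)=\mathbb E_uR_l(U_l(u),f_l(u)),\qquad1\le u\le t. \tag{10}$$

Consider the range $|U-\theta|\le10\rho$, $|y|\le2\rho$, $|\eta_l|\le\rho$. There the standardized Gaussian argument has modulus at most a constant times $L$, and it varies by at most a constant times $1/L$. The logarithmic derivative of the standard Gaussian distribution function at $x$ is at most $1+|x|$. So $P_l(U)$ is within a constant factor of the denominator of $Y_l$, and $p_l^{(i)}(U)/P_l(U)=O(1)$ for $i\le4$. It follows that $R_l=O(1+|\xi_l|)$, and that its partial derivatives of orders one to three in $(U,y,\eta_l)$ are $O(1)$.

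Call $g_l$ a *site function* if it depends only on $(\xi_l,\varepsilon_l\eta_l)$, and both its modulus and its Lipschitz constant in the second argument are $O(1+|\xi_l|)$. Call it *bounded* if both are $O(1)$. In functions built from $R_l$ we clip $\eta_l$ to $[-\rho,\rho]$, which changes nothing on $\mathcal E$. Define
$$\mathcal P(a,b,c)=\big\langle v,\ a+b\,(Ga)+b\,G(b\,Ga)+\tfrac12c\,(Ga)^2\big\rangle.$$

**Lemma 4.** *(a) For site functions $g_l$ and a deterministic vector $\lambda$, we have $\|\sum_l\lambda_l\varepsilon_lg_l\|_{L^{3q}}\lesssim\|\lambda\|_2$. For bounded site functions, the $L^p$ norm is $O(\sqrt p\,\|\lambda\|_2)$ for every $p\ge2$.*

*(b) For site functions $a_l,b_l,c_l$, we have $\|\mathcal P(a,b,c)\|_{L^q}\lesssim\delta$.*

*Proof.* Condition on $\xi$. Each variable $F$ in question is odd under $(\varepsilon,\eta)\mapsto(-\varepsilon,-\eta)$, and so has mean zero. Let $F^{(i)}$ be $F$ with $\varepsilon_i$ flipped. The moment inequality [15, Thm. 2] in $\varepsilon$ and the Maurey–Pisier inequality [16] in $\eta$ give, for $p\ge2$,
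$$\|F\|_{L^p}\lesssim\sqrt p\,\Big\|\Big(\sum_i(F-F^{(i)})^2+\|\nabla_\eta F\|_2^2\Big)^{1/2}\Big\|_{L^p}. \tag{11}$$
This proves (a), since $\|\xi\|_\infty$ has $L^{3q}$ norm $O(1)$.

In the variables $(\varepsilon_ia_i,b_i,\varepsilon_ic_i)$, the polynomial $\mathcal P$ has deterministic coefficients. Up to signs, its three gradients are
$$v+G(vb)+G(b\,G(vb))+G(vc\,Ga),$$
$$v\,Ga+v\,G(b\,Ga)+G(vb)\,Ga,\qquad\tfrac12v\,(Ga)^2.$$
Their norms are $O(\mu\sqrt\tau\,\Xi^2)$, where $\Xi=1+\|\xi\|_\infty+\|Ga\|_\infty$. The only higher derivatives within a single site $i$ are $v_i\sum_jG_{ij}^2b_j$ and $\sum_lv_lc_lG_{li}^2$, both $O(\mu\Xi)$. So the square root in (11) is $O(\delta\Xi^3)$. By (a), $\|\Xi\|_{L^{3q}}\lesssim1$, which proves (b). ∎

### D. The interference is of order $\delta$ on most of $\Lambda$

For $t_{4\rho}\le u\le t$, put $\tilde r(u)=r(u)-\mathbb E_uR(\bar\theta_u,0)$. Directly from the definitions,
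$$\tilde r_l(u)=-\mathbb 1\{l\in J_u\}f_l(u)+\frac{\mathbb 1\{l\notin J_u\}}{P_l(U_l(u))}\int_{\bar\theta_u}^{U_l(u)}xp_l(x)\,dx.$$
The last term is $U_l(u)-\bar\theta_u$ times a factor whose size and total variation are $O(1)$. Indeed, that factor is a monotone indicator times an $O(1)$-Lipschitz function of two monotone sequences. By Lemma 2(b), $V(U_l-\bar\theta)\le V(f_l)$. Hence $\sup|\tilde r_l|+V(\tilde r_l)\lesssim|f_l(0)|+V(f_l)$, and Lemma 2(a) and (9) give
$$\sum_l\max_u(G\tilde r(u))_l^2\lesssim\tau\delta^4.$$

Next let $Z=\sup_{\theta\le U\le\theta+4\rho}\|GR(U,0)\|_\infty$. Lemma 4(a), applied to $R(\theta,0)$ and to $\partial_UR(U,0)$, gives $\|Z\|_{L^q}\lesssim\delta$. By the inequalities of Doob and Markov, $\max_u\mathbb E_uZ\lesssim\delta$ except with probability $e^{-L^2}$ given $\mathcal E$. Exceptions of this size are negligible here and below, because $|f_l|\le1$ and $\delta^4\ge e^{-2L}$.

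Now $\|f(u)-G\tilde r(u)\|_\infty\le\mathbb E_uZ$, and one step changes $f$ by $O(\delta)$. So there is a power of two $x_1$, with $\delta\le x_1\lesssim\delta$, such that
$$\mathbb E^*\sum_l(f_l^*-x_1/8)_+^2\lesssim\tau\delta^4,\qquad f_l^*=\max_{t_{4\rho}-1\le u\le t}|f_l(u)|. \tag{12}$$

### E. Martingales under conditioning

Fix a power of two $x\in[\delta^2,\rho]$ and a measure $Q$ as in (8). For $t_x<u\le t$, put
$$K_l(u)=-\theta_uG_{lj_u},\qquad d_l(u)=\mathbb E_Q[K_l(u)\mid\mathcal F_{u-1}].$$
Then $W_l(u)=\sum_{t_x<i\le u}(K_l(i)-d_l(i))$ is a $Q$-martingale with increments $O(\mu)$. Over the window $t_x-1\le u\le t$, let $o_{l,x}$ be the oscillation of $f_l$, and let
$$\Delta_l=\max_u|f_l(u)-f_l(t_x)-W_l(u)|.$$

**Lemma 5.** *With $n_x=t-t_x$, we have $n_x+1\lesssim\tau x$ and $\|U(t_x)-U(t)\|_2\lesssim x\sqrt\tau$. Moreover,*
$$\mathbb E_Q\sum_l\Big(\Delta_l^2+\sum_ud_l(u)^2\Big)\lesssim\delta^2(\tau x^2+h).$$

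*Proof.* Sums over $u$ run over $t_x<u\le t$. Put
$$\chi_j(u)=\mathbb 1\{j\notin J_{u-1}\}\log\frac{P_j(U_j(u-1))}{P_j(U_j(u))},\qquad\chi_j=\sum_u\chi_j(u).$$
By the bounds in part C,
$$\chi_j\lesssim U_j(t_x)-U_j(t)\le x+o_{j,x}. \tag{13}$$

*An entropy inequality.* Work first under the original law. Given $\mathcal F_{u-1}$, the competing variables $X_j+f_j(u-1)$ are independent. Their distribution functions $F_j$ are continuous and satisfy $F_j(\theta_u)=e^{-\chi_j(u)}$. For $\mathcal F_{u-1}$-measurable $\lambda_j\ge1$,
$$\mathbb E_{u-1}\Big[\lambda_{j_u}\prod_jF_j(\theta_u)^{\lambda_j-1}\Big]=\int d\Big(\prod_jF_j^{\lambda_j}\Big)=1.$$
Take $\lambda_j=e^{g_j(u)}$ with predictable $g_j(u)\in[0,1]$, and multiply over $u$. The product has mean one, so its $Q$-mean is at most $e^h$. Jensen's inequality and $e^g-1\le2g$ give
$$\mathbb E_Q\sum_ug_{j_u}(u)\le h+2\,\mathbb E_Q\sum_{j,u}g_j(u)\chi_j(u). \tag{14}$$

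*The length of the window.* Take $g=1$ and $\mathcal E'=\mathcal E$ in (14). By (9) and (13),
$$n_x\lesssim1+\tau x+\delta\sqrt{\tau(n_x+1)}.$$
Since $\tau x\ge\tau\delta^2\ge1$, we get $n_x+1\lesssim\tau x$. Then (9) and (13) bound both $\|\chi\|_2$ and $\|U(t_x)-U(t)\|_2$ by $O(x\sqrt\tau)$.

*The selection probabilities.* Put $\pi_j(u)=Q(j_u=j\mid\mathcal F_{u-1})$, let $\Pi_j(u)$ be its partial sums, and let $\Pi_j=\Pi_j(t)$. The choice $g_j(u)=\Pi_j(u)\wedge1$ in (14) gives
$$\tfrac12\mathbb E_Q\|\Pi\wedge1\|_2^2\le h+2\,\mathbb E_Q\langle\Pi\wedge1,\chi\rangle.$$
Hence $\mathbb E_Q\|\Pi\wedge1\|_2^2\lesssim\tau x^2+h$.

An index is selected at most once. So after any stopping time, the remaining increase of $\Pi_j$ has conditional mean at most $1$, and therefore conditional second moment at most $2$. Applying this when $\Pi_j(u)$ first exceeds $1$ gives $\mathbb E_Q[\Pi_j^2;\Pi_j>1]\le12\,Q(\Pi_j>1)$. Thus
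$$\mathbb E_Q\|\Pi\|_2^2\lesssim\tau x^2+h.$$

*The decomposition.* The vector $d(u)$ is $G$ times a vector with entries $O(\pi_j(u))$. By Lemma 2(a), its partial sums satisfy $\|V(\sum d)\|_2\lesssim\delta\|\Pi\|_2$. This controls both their maxima and $\sum_{l,u}d_l(u)^2$.

By (5),
$$z_j(u)-z_j(t_x)=\sum_{t_x<i\le u}\theta_i\mathbb 1\{j_i=j\}+\tilde z_j(u),$$
where $\tilde z_j$ is zero until $j$ is selected and from then on has the increments of $f_j$. Therefore $f(u)-f(t_x)-W(u)=\sum_{i\le u}d(i)-G\tilde z(u)$, and
$$\|V(G\tilde z)\|_2^2\lesssim\delta^4\tau x\le\delta^2\tau x^2.$$
The step from $t_x-1$ to $t_x$ adds $O(\delta^2)$ to $\sum_l\Delta_l^2$. ∎

### F. The term that records the order of selection

Define
$$D_l=\theta-f_l(t)-U_l(t)=\max_{1\le u\le t}\{f_l(u-1)-f_l(t)-(\theta_u-\theta)\}. \tag{15}$$

*Localization.* Take $\mathcal E'=\mathcal E$ in Lemma 5. We have $n_x\mu^2\lesssim\delta^2x$. By Azuma's inequality there is a power of two $x_0$, with $\delta^2\le x_0\lesssim\delta^2$, such that at each dyadic scale $x\in[x_0,x_1]$ we have $\max_{l,u}|W_l(u)|\le x/16$, except with conditional probability $e^{-L^2}$. For large $C$, $x_0<x_1\le\rho$.

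Put $t_0=t_{x_0}$, and let $D'_l$ be the maximum in (15) over $u\ge t_0$. That range contains a time $u^*$ with $\theta_{u^*}<\theta+\delta^3$. Hence $|D'_l|\le o_{l,x_0}+\delta^3$, and $\|D'\|_2\lesssim\delta^2\sqrt\tau$.

Compare the other terms in (15) with the term at $u^*$. Those with $u<t_{4\rho}$ are smaller. The ranges $[t_{4\rho},t_{x_1})$ and $[t_x,t_{x/2})$ give
$$0\le D_l-D'_l\le2(f_l^*-x_1/4)_+ +\sum_{x_0<x\le x_1}(o_{l,x}-x/4)_+,$$
where $x$ runs over powers of two. Off the exceptional event, $(o_{l,x}-x/4)_+\le(2\Delta_l-x/8)_+$. Now use $(y-c)_+\le\min(y,y^2/c)$ for $y\ge0$ and $c>0$, together with (12) and Lemma 5. We obtain
$$\mathbb E^*\|D\|_2^2\lesssim\tau\delta^4,\qquad\mathbb E^*\|D-D'\|_1\lesssim\tau\delta^3+1. \tag{16}$$

*Cancellation.* Put $\alpha_l(u)=\theta p_l(\theta)\mathbb E_uY_l$, which is $O(1)$. We claim that
$$\mathbb E^*\langle v,\alpha(t)D\rangle\lesssim\kappa. \tag{17}$$

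Let $n=t-t_0$, so that $n+1\lesssim\tau\delta^2$. Apart from the $n$ indices selected after $t_0$, we have $\alpha_l(t)-\alpha_l(t_0)\lesssim U_l(t_0)-U_l(t)$. Thus
$$\|\alpha(t)-\alpha(t_0)\|_2\lesssim\delta\sqrt\tau. \tag{18}$$
By (16) and (18), replacing $\alpha(t)D$ by $\alpha(t_0)D'$ in (17) costs $O(\tau\mu\delta^3+\mu)=O(\kappa)$.

Put $\omega=\delta^3/\kappa$. We partition $\mathcal E$ into $\mathcal F_t$-measurable cells by recording two kinds of data.

1. Divide $\{t_0,\dots,t\}$ into consecutive blocks of length $\lceil\omega^2/\mu^2\rceil$, the last possibly shorter. There are $O(\kappa^2/\delta^2)$ blocks. Record the minimum of $\theta_u$ on each block, rounded down to a multiple of $\delta^3$. Let $\hat\theta_u$ be the value for the block containing $u$.

2. Following Maurey's sampling method [17], draw $n'=\lceil\kappa^4/\delta^4\rceil$ times $u_i$ independently and uniformly from $(t_0,t]$. Let $\theta'_i$ be $\theta_{u_i}$ rounded as above, and put
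$$S_l(u)=\frac n{n'}\sum_{i:\,u_i\le u}(\theta'_i)^2\mu_{l,j_{u_i}}^2.$$
Since $n\mu^2\lesssim\delta^4$, Hoeffding's inequality and a union bound show that some sample satisfies
$$\max_{l,u}\Big|\sum_{t_0<i\le u}K_l(i)^2-S_l(u)\Big|\lesssim\frac{\delta^4}{\sqrt{n'}}+\delta^7\lesssim\omega^2. \tag{19}$$
Record the triples $(u_i,j_{u_i},\theta'_i)$ of the lexicographically first such sample. If $n=0$, put $S_l=0$.

The logarithm of the number of cells is $O(\kappa^4/\delta^4)$. So the average of $h$ over the cells, weighted by their probabilities given $\mathcal E$, is $O(\kappa^4/\delta^4)$.

Fix a cell $\mathcal E'$, and apply Lemma 5 with its measure $Q$ and with $x=x_0$. On the cell, $S_l$ is deterministic, and so is the functional
$$\Psi(g)=\max_{t_0\le u\le t}\{g(u-1)-g(t)-(\hat\theta_u-\theta)\},\qquad g(t_0-1):=0.$$
Put $\psi_l=\mathbb E\Psi(B\circ S_l)$. Since $\min_u\hat\theta_u=\theta$ and $S_l\lesssim\delta^4$, we have $\psi_l\lesssim\delta^2$.

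The difference $|D'_l-\Psi(W_l)|$ is at most $2\Delta_l+\delta^3$ plus the largest oscillation of $W_l(u-1)$ within a block. That oscillation has $Q$-mean $O(\omega)$ by Azuma's inequality.

Next, $K_l^2-(K_l-d_l)^2=2d_l(K_l-d_l)+d_l^2$, and the first term on the right is a martingale difference. Doob's inequality and (19) give
$$\mathbb E_Q\max|[W_l]-S_l|\lesssim\omega^2+\mu^2+\mathbb E_Q\sum_ud_l(u)^2.$$
Apply Lemma 3 under $Q$, conditionally on $\mathcal F_{t_0}$. Summing over $l$ with Cauchy–Schwarz and Lemma 5, we get
$$\mu\sum_l\mathbb E_Q\big|\mathbb E_Q[D'_l\mid\mathcal F_{t_0}]-\psi_l\big|\lesssim\tau\mu\omega+\tau\mu^2(\tau\delta^2)^{1/4}+\delta^2\sqrt h.$$
By (6), the first term is at most $\kappa$, and the fourth power of the second is at most $(\tau\mu\delta^3)^2\delta^2\le\kappa^6$.

Both $v$ and $\alpha(t_0)$ are $\mathcal F_{t_0}$-measurable, so we may replace $D'$ by $\psi$. Then (18) and (8) give
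$$\mathbb E_Q\langle v,\alpha(t_0)D'\rangle=\mathbb E_Q\sum_l\mu_{k,l}\psi_l\,\varepsilon_l\,\theta p_l(\theta)Y_l+O(\kappa+\delta^2\sqrt h).$$
Here $\theta p_l(\theta)Y_l$ is a bounded site function. By Lemma 4(a) and (8), the expectation on the right is $O(\delta^3\sqrt h)$. Finally, the average of $\delta^2\sqrt h$ over the cells is $O(\kappa^2)$. This proves (17).

### G. Completion of the proof

All quantities are now taken at time $t$, and a bar denotes $\mathbb E_t$. Let $a_l,b_l,c_l$ be the value and the first two derivatives of $y\mapsto R_l(\theta-y,y)$ at $0$. These are site functions, and $b_l,c_l$ are bounded. Since $U_l=\theta-f_l-D_l$, Taylor's formula in (10) gives, entrywise,
$$r=\bar a+\bar bf+\tfrac12\bar cf^2-\alpha D+O(|f|^3+D^2+|Df|). \tag{20}$$
By (12), $\mathbb E^*\|f\|_p^p\lesssim\tau\delta^p$ for $p=2,3,4$. With (16), the remainder in (20) has mean $\ell_1$ norm $O(\tau\delta^3)$.

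The same bounds show that $\|r-\bar a\|_2\lesssim\delta\sqrt\tau$ and $\|r-\bar a-\bar bf\|_2\lesssim\delta^2\sqrt\tau$, in root mean square given $\mathcal E$. Since $f=Gr$, in the same sense
$$\|f-G\bar a\|_2\lesssim\delta^2\sqrt\tau,\qquad\|f-G\bar a-G(\bar b\,G\bar a)\|_2\lesssim\delta^3\sqrt\tau.$$
Use the second estimate in the linear term of (20) and the first in the quadratic term. With $|v_l|\le\mu$ and (17), this yields
$$\mathbb E^*\langle v,r\rangle=\mathbb E^*\mathcal P(\bar a,\bar b,\bar c)+O(\kappa). \tag{21}$$

Given $\mathcal F_t$, the triples $(a_l,b_l,c_l)$ are independent. As $G$ has zero diagonal,
$$\mathbb E_t\mathcal P(a,b,c)-\mathcal P(\bar a,\bar b,\bar c)=\sum_{i,l}v_lG_{li}^2\Big(\bar b_i\operatorname{Cov}_t(a_l,b_l)+\tfrac12\operatorname{Var}_t(a_i)\,\bar c_l\Big). \tag{22}$$
Here $\operatorname{Var}_t(a_i)=O(1)$, because truncation does not increase the variance of a Gaussian.

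For $l\in J_t$ we have $b_l=-1$. For $l\notin J_t$ we have $r_l=m_l$, so $\bar a_l=m_l+O(|f_l|+|D_l|)$. In both cases,
$$\operatorname{Cov}_t(a_l,b_l)=\mathbb E_t[(a_l-m_l)(b_l+1)]+O(|f_l|+|D_l|).$$
For each $i$, apply Lemma 4(a) and (8) to the site functions $(a_l-m_l)(b_l+1)$ and $c_l$, with $\lambda_l=\mu_{k,l}\mu_{l,i}^2$. The $\mathbb E^*$-mean of (22) is then
$$O(\tau^{3/2}\mu^3+\tau^2\mu^3\delta)=O(\delta^3+\tau\mu\delta^3)=O(\kappa).$$
Finally, $\mathbb E^*\mathbb E_t\mathcal P(a,b,c)\lesssim\delta\le\kappa$ by Lemma 4(b) and (8). With (21), this proves (7), and hence Lemma 1. ∎
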